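\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\sE}{\mathsf E}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\EP}{EP}
\DeclareMathOperator{\JS}{JS}
\DeclareMathOperator{\Var}{Var}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title[Linear Holley--Stroock bounds]{Linear Holley--Stroock bounds for perturbations of GNS-symmetric quantum Markov semigroups}
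\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Junge, LaRacuente and Rouz\'e compared the (complete) modified logarithmic Sobolev constant of a primitive GNS-symmetric quantum Markov semigroup on a matrix algebra with that of its heat semigroup. They lose the condition number $\kappa$ of the invariant state times an exponential of the Bohr frequencies, in total up to $\kappa^{3/2}$. Under the same hypotheses we prove the comparison with loss $56\kappa$, and we show that the linear order is optimal. We also prove a comparison with the classical Holley--Stroock constant when the two invariant states do not commute. There only the reference semigroup has to be GNS-symmetric. The other one needs a full-rank invariant state, and its time reversal must dominate the reference and keep its fixed points. As applications we obtain dimension-free entropy decay for Davies generators of Hamiltonians of bounded spectral width, and stability under a noncommuting impurity.
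\end{abstract}
\maketitle

\section{Introduction}

A quantum system coupled to a memoryless environment evolves under a quantum Markov semigroup. The rate at which it forgets its initial state determines how long it can store information and how quickly it can prepare a target state. Modified logarithmic Sobolev inequalities (MLSI) measure this rate in relative entropy \cite{KT}. Their complete version (CLSI) allows entanglement with an arbitrary reference system and is stable under tensor products \cite{GJL}. These inequalities are hard to prove directly, so one would like to transport them from a semigroup that is well understood to one that is not. This paper is about the cost of that transport.

\head{The classical perturbation lemma.}
Let $\mu$ and $\mu_0$ be probability measures on $\mathbb R^n$ with $0<a\le d\mu/d\mu_0\le b$. Holley and Stroock \cite{HS} showed that their logarithmic Sobolev constants satisfy
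\begin{equation}\label{eq:HS}
\al(\mu_0)\le \frac ba\,\al(\mu).
\end{equation}
The factor $b$ comes from comparing entropies and the factor $1/a$ from comparing Fisher informations. The loss is linear in $b/a$ and depends on nothing else.

\head{Quantum changes of measure.}
Let $\si$ be a full-rank state on a finite-dimensional Hilbert space $\cH$. By a theorem of Carlen and Maas \cite{CM}, a semigroup $e^{-t\cL}$ that is GNS-symmetric with respect to $\si$ has a generator
\begin{equation}\label{eq:gns}
\cL(x)=\sum_j e^{-\om_j/2}\big(A_j^*A_jx+xA_j^*A_j-2A_j^*xA_j\big),
\qquad \si A_j\si^{-1}=e^{-\om_j}A_j .
\end{equation}
The finite index set carries an involution $j\mapsto j'$ with $A_{j'}=A_j^*$ and $\om_{j'}=-\om_j$. The $\om_j$ are the \emph{Bohr frequencies}. Replacing them by $0$ gives the generator $\cL_0$ of the associated \emph{heat semigroup}, which preserves the trace. The following analogue of \eqref{eq:HS} is the main result of \cite{JLR}.

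\begin{theorem}[Junge--LaRacuente--Rouz\'e]\label{thm:JLR}
Let $\cL$ in \eqref{eq:gns} be primitive, let $\cL_0$ be its heat generator, and let $\kappa=\|\si\|\,\|\si^{-1}\|$. Then
\[
\al_{\rm CLSI}(\cL_0)\le \kappa\,\max_j e^{\om_j/2}\,\al_{\rm CLSI}(\cL).
\]
\end{theorem}

This differs from \eqref{eq:HS} in two ways. First, the frequency factor can be as large as $\kappa^{1/2}$. Second, both semigroups must be GNS-symmetric, and even in the more general \cite[Theorem 4.1]{JLR} their invariant states must commute.

Much of the later work bounds the CLSI constant by the spectral gap. Gao and Rouz\'e \cite{GR} proved that the constant is positive for every GNS-symmetric semigroup on a matrix algebra. Gao, Junge, LaRacuente and Li \cite{GJLL} showed that it is at least the gap divided by a multiple of the logarithm of an index. Gao and Guo \cite{GG} proved this without detailed balance, using the GNS gap, and Gao and Wang \cite{GW} replaced the index by a hyperboundedness assumption. In the setting of Theorem \ref{thm:JLR}, the index bounds trade the frequency factor for a multiple of $\ln\Tr\si^{-1}$, which grows with the dimension. Beyond GNS symmetry, CLSI can fail for primitive KMS-symmetric semigroups \cite{LWW}, although it holds uniformly for the Gibbs samplers of \cite{CKG} on spin chains \cite{GGW}. To our knowledge, Theorem \ref{thm:JLR} has remained the best dimension-free comparison in its setting.

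Our first result replaces the frequency factor by an absolute constant.

\begin{theorem}\label{thm:A}
Under the hypotheses of Theorem \ref{thm:JLR},
\[
\al_{\rm CLSI}(\cL_0)\le 56\,\kappa\,\al_{\rm CLSI}(\cL),
\]
and the same holds for $\al_{\rm MLSI}$. The factor $56\kappa$ cannot be replaced by any function that is $o(\kappa)$, even when $\dim\cH=4$.
\end{theorem}

Our second result allows noncommuting states and drops detailed balance for $\cL$. We write $\cL^\sharp$ for the time reversal of $\cL$, that is, its adjoint for the KMS inner product of $\si$. Thus $\cL^\sharp=\cL$ when $\cL$ is KMS-symmetric.

\begin{theorem}\label{thm:B}
Let $\cL_0$ be primitive and GNS-symmetric with respect to a full-rank state $\si_0$. Let $\cL$ be any Lindbladian with an invariant state $\si$ such that $a\si_0\le\si\le b\si_0$, where $a>0$. If $\cL^\sharp-c\cL_0$ is a Lindbladian for some $c>0$, then
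\[
c\,\al_{\rm CLSI}(\cL_0)\le\frac ba\,\al_{\rm CLSI}(\cL),
\]
and the same holds for $\al_{\rm MLSI}$.
\end{theorem}

For reversible Markov chains, the hypothesis says that every jump rate of $\cL$ is at least $c$ times that of $\cL_0$. For the diffusions behind \eqref{eq:HS} its analogue holds with $c=1$, since the two generators differ by a vector field. Theorem \ref{thm:JLR} is the special case $c=\min_je^{-\om_j/2}$.

The proof in \cite{JLR} applies the inequality for $\cL_0$ to $\si^{-1/2}\rho\,\si^{-1/2}$. With that choice the comparison of entropy productions really does lose an exponential of the frequencies (Remark \ref{rem:map}). For Theorem \ref{thm:A} we therefore first remove the coherences of $\rho$ between distant eigenvalues of $\si$. We then pay for the entropy lost in this step with the spectral gap, using a localized form of an estimate of Gao and Guo \cite{GG}. Theorem \ref{thm:B} comes from the data processing inequality for a weak measurement of each jump operator.

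We do not know whether $56$ can be replaced by $1$, and Theorem \ref{thm:JLR} remains the better bound when $\max_je^{\om_j/2}<56$. We also do not know whether the reference in Theorem \ref{thm:B} may be only KMS-symmetric.

\head{Outline.}
Section \ref{sec:prelim} collects formulas for the entropy production. Sections \ref{sec:A} and \ref{sec:B} prove more general forms of Theorems \ref{thm:A} and \ref{thm:B}. Section \ref{sec:gibbs} applies them to Gibbs states.

\head{Notation.}
Hilbert spaces are finite dimensional and $\dim\cH\ge2$. We fix a reference space $\cK$ and extend operators and maps from $\cH$ to $\cH\otimes\cK$ without changing their names. In particular $\si$ also denotes $\si\otimes1$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. For positive operators of any trace we put
\[
S(X)=-\Tr X\ln X,\qquad D(X\|Y)=\Tr(X\ln X-X\ln Y-X+Y).
\]
This is Lindblad's relative entropy. It is nonnegative, homogeneous, jointly convex, additive over direct sums and monotone under channels. As observed in \cite{JLR},
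\begin{equation}\label{eq:congr}
D(TXT^*\|TYT^*)\le\|T\|^2D(X\|Y),
\end{equation}
because $X\mapsto TXT^*\oplus\Tr((1-T^*T)X)$ is a channel when $\|T\|\le1$. Given full-rank states $\si$ and $\si_0$, from now on we write
\[
h=\si_0^{-1/2}\si\,\si_0^{-1/2},\qquad a=\|h^{-1}\|^{-1},\qquad b=\|h\|,\qquad \kappa=b/a .
\]

\section{Lindbladians and entropy production}\label{sec:prelim}

\head{Generators and detailed balance.}
A \emph{Lindbladian} is a map on $\cB(\cH)$ of the form
\begin{equation}\label{eq:lind}
\cL(x)=N^*x+xN-2\sum_jW_j^*xW_j,\qquad \cL(1)=0 .
\end{equation}
We call the $W_j$ its \emph{jumps}. Its adjoint for the trace is
\begin{equation}\label{eq:pre}
\cL_*(\rho)=i[\operatorname{Im}N,\rho]-2\sum_j\cD_{W_j}(\rho),\qquad
\cD_W(\rho)=W\rho W^*-\tfrac12(W^*W\rho+\rho W^*W),
\end{equation}
and its gradient form is
\begin{equation}\label{eq:gamma}
\cL(x^*)x+x^*\cL(x)-\cL(x^*x)=2\sum_j[W_j,x]^*[W_j,x].
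\end{equation}
If $\si$ has full rank and $\cL_*(\si)=0$, the time reversal is
\[
\cL^\sharp(x)=\si^{-1/2}\cL_*(\si^{1/2}x\si^{1/2})\si^{-1/2}.
\]
It is the Lindbladian obtained from \eqref{eq:lind} by applying the involution $W\mapsto\si^{1/2}W^*\si^{-1/2}$ to $N$ and to every jump.

The generator \eqref{eq:gns} has jumps $W_j=e^{-\om_j/4}A_j=\si^{1/4}A_j\si^{-1/4}$ and satisfies $\cL^\sharp=\cL$. For the KMS inner product $\langle x,y\rangle_\si=\Tr(\si^{1/2}x^*\si^{1/2}y)$ one has \cite{CM}
\begin{equation}\label{eq:ibp}
\langle\cL(x),y\rangle_\si=\sum_j\langle[A_j,x],[A_j,y]\rangle_\si .
\end{equation}
This generator is \emph{primitive} exactly when only scalars commute with all the $A_j$. Its smallest nonzero eigenvalue is the \emph{spectral gap} $\lambda(\cL)$.

\head{Entropy decay.}
Let $\cL$ be a Lindbladian with a full-rank invariant state $\si$, and let $\cE$ be the $\si$-preserving conditional expectation onto $\ker\cL$. In the primitive case $\cE_*\rho=\si\otimes\Tr_\cH\rho$. The chain rule \cite[Lemma 3.4]{JLR} gives
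\begin{equation}\label{eq:var}
D(\rho\|\cE_*\rho)\le D(\rho\|\eta)\qquad\text{whenever }\eta>0\text{ and }\cL_*(\eta)=0 .
\end{equation}
The \emph{entropy production} of $\rho>0$ is $\EP_\cL(\rho)=\Tr\cL_*(\rho)(\ln\rho-\ln\si)$. Consider the inequality
\[
\al\,D(\rho\|\cE_*\rho)\le\EP_\cL(\rho)\qquad\text{for all }\rho>0\text{ on }\cH\otimes\cK .
\]
Both sides are homogeneous, so $\rho$ need not be normalized. The best constant for $\cK=\mathbb C$ is $\al_{\rm MLSI}(\cL)$, and the best constant valid for all $\cK$ is $\al_{\rm CLSI}(\cL)$. All our arguments work for each fixed $\cK$, so below $\al$ stands for either constant. For primitive GNS-symmetric generators \cite[Theorem 3.3]{GR}, \cite{KT},
\begin{equation}\label{eq:gap}
0<\al_{\rm CLSI}(\cL)\le\al_{\rm MLSI}(\cL)\le2\lambda(\cL).
\end{equation}

\head{Weighted norms.}
For $X,Y>0$ define
\begin{equation}\label{eq:norm}
\|C\|_{X,Y}^2=\int_0^1\sup_z\big\{2\operatorname{Re}\Tr z^*C-s\Tr Xzz^*-(1-s)\Tr Yz^*z\big\}\,ds,
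\end{equation}
where $z$ runs over all operators, and put $\|C\|_X=\|C\|_{X,X}$. In eigenbases of $X$ and $Y$, with eigenvalues $x_k$ and $y_l$, this equals $\sum_{k,l}|C_{kl}|^2\frac{\ln x_k-\ln y_l}{x_k-y_l}$. It decreases in $(X,Y)$ and is homogeneous of degree $-1$ in this pair. The Hessian of $D(\cdot\|Y)$ at $X$ is $\|\cdot\|_X^2$. Moreover,
\[
\Tr\,(AY-XA)^*\big(A\ln Y-(\ln X)A\big)=\|AY-XA\|_{X,Y}^2 .
\]
Taking $x=\si^{-1/2}\rho\,\si^{-1/2}$ and $y=\ln\rho-\ln\si$ in \eqref{eq:ibp} therefore gives the known formula \cite{CM,JLR} for the generator \eqref{eq:gns}:
\begin{equation}\label{eq:EP}
\EP_\cL(\rho)=\sum_j\big\|e^{-\om_j/2}A_j\rho-e^{\om_j/2}\rho A_j\big\|^2_{e^{\om_j/2}\rho,\;e^{-\om_j/2}\rho}.
\end{equation}
We need the monotonicity theorem of \cite{LR} in a two-sided form.

\begin{lemma}\label{lem:mono}
Let $X,Y,X',Y'>0$ and let $M>0$ be a number. Suppose that
\[
\sum_iK_i^*K_i\le M,\quad \sum_iL_i^*L_i\le M,\quad \sum_iK_iXK_i^*\le X',\quad \sum_iL_iYL_i^*\le Y'.
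\]
Then $\|\sum_iK_iCL_i^*\|_{X',Y'}^2\le M\|C\|_{X,Y}^2$ for every $C$.
\end{lemma}

\begin{proof}
Given $z$, let $\hat z=\sum_iK_i^*zL_i$. The operator Cauchy--Schwarz inequality gives $\hat z\hat z^*\le M\sum_iK_i^*zz^*K_i$ and $\hat z^*\hat z\le M\sum_iL_i^*z^*zL_i$. Hence the bracket in \eqref{eq:norm} for $(C,X,Y)$ at $\hat z/M$ is at least $1/M$ times the bracket for $(\sum_iK_iCL_i^*,X',Y')$ at $z$.
\end{proof}

\head{A resolvent formula.}
The next identity is an infinitesimal form of the Lesniewski--Ruskai argument \cite{LR}, as used in \cite[Section 3.2]{GG}. We include a direct proof.

\begin{lemma}\label{lem:res}
Let $\cL$ be as in \eqref{eq:lind}, with a full-rank invariant state $\si=\sum_k\si_k|k\rangle\langle k|$. For $m>0$ on $\cH\otimes\cK$ put $g_t=\sum_k(m/\si_k+t)^{-1}|k\rangle\langle k|$. Then
\[
\EP_\cL(m)=2\sum_j\int_0^\infty\Big(t\,\|[W_j,g_t^*]m^{1/2}\|_2^2+t^2\,\|[W_j,g_t]\si^{1/2}\|_2^2\Big)dt .
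\]
\end{lemma}

\begin{proof}
We have $mg_t+tg_t\si=\si$. By \eqref{eq:gamma} and $\cL_*(\si)=0$,
\begin{multline*}
2\sum_j\Big(\|[W_j,g_t^*]m^{1/2}\|_2^2+t\,\|[W_j,g_t]\si^{1/2}\|_2^2\Big)\\
=2\operatorname{Re}\Tr\cL(g_t^*)(mg_t+tg_t\si)-\Tr\cL_*(m)g_tg_t^*=-\Tr\cL_*(m)g_tg_t^* .
\end{multline*}
Substituting $r=t\si_k$ in the $k$th term, we find as $M\to\infty$ that
\begin{align*}
\int_0^Mt\,g_tg_t^*\,dt&=\sum_k\int_0^{M\si_k}r\,(m+r)^{-1}|k\rangle\langle k|(m+r)^{-1}dr\\
&=\int_0^Mr(m+r)^{-2}dr+\ln\si+o(1)=\ln M-1-\ln m+\ln\si+o(1).
\end{align*}
The scalar terms do not contribute, since $\Tr\cL_*(m)=0$.
\end{proof}

\section{Removing the Bohr frequencies}\label{sec:A}

In this section $\cL$ and $\cL_0$ are primitive generators of the form \eqref{eq:gns} with the same operators $A_j$. The first has invariant state $\si$ and frequencies $\om_j$. The second has invariant state $\si_0$ and frequencies $\nu_j$. The heat generator is the case $\si_0=1/\dim\cH$.

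\begin{theorem}\label{thm:main}
For such $\cL$ and $\cL_0$, and all $0<v\le w$,
\begin{equation}\label{eq:main}
\frac1{\al(\cL)}\le\kappa\left[\frac{e^{w/2}}{1-\frac v{2w}}\cdot\frac1{\al(\cL_0)}+\frac{36}5\Big(2+\frac1{1-e^{-v/2}}\Big)\frac1{\lambda(\cL_0)}\right].
\end{equation}
In particular $\al(\cL_0)\le56\,\kappa\,\al(\cL)$.
\end{theorem}

Taking $v\ll w\ll1$ bounds the bracket by $(1+\eps)/\al(\cL_0)+C_\eps/\lambda(\cL_0)$. So the classical factor $\kappa$ is recovered asymptotically as $\al(\cL_0)/\lambda(\cL_0)\to0$.

\begin{rem}[The linear order is optimal]\label{rem:opt}
On $\mathbb C^4$ let the $A_j$ be the matrix units $E_{r,r+1}$ and $E_{r+1,r}$ for $r=1,2,3$, and let $\si=\operatorname{diag}(\kappa,1,1,\kappa)/(2\kappa+2)$ with $\kappa\ge1$. The heat generator $\cL_0$ does not depend on $\kappa$, and $\al(\cL_0)>0$. The operator $x=\operatorname{diag}(1,1,-1,-1)$ satisfies $\Tr\si x=0$ and $\langle x,x\rangle_\si=1$. By \eqref{eq:ibp}, $\langle\cL(x),x\rangle_\si=4/(\kappa+1)$. Hence $\al(\cL)\le8/(\kappa+1)$ by \eqref{eq:gap}.
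\end{rem}

\begin{rem}\label{rem:map}
The frequency factor cannot simply be deleted from the comparison of entropy productions in \cite[Proposition 3.7]{JLR}. Take $\si\propto\operatorname{diag}(1,1,\kappa)$, the operators $E_{23}$ and $E_{32}$, and $X=1+\eps(E_{13}+E_{31})$. With $\cL_0$ the heat generator, \eqref{eq:EP} gives
\[
\lim_{\eps\to0}\frac{\EP_\cL(\si^{1/2}X\si^{1/2})}{(\min_k\si_k)\EP_{\cL_0}(X)}=\frac{\ln\kappa}{\kappa^{1/2}-\kappa^{-1/2}} .
\]
Adding small multiples of $E_{12}$ and $E_{21}$ to the family makes the example primitive.
\end{rem}

We now set up the proof. By the Jacobi identity, $[\ln\si,\ln\si_0]$ commutes with every $A_j$. It is therefore a scalar of trace zero, so $\si$ and $\si_0$ commute. Consequently $h=\si\si_0^{-1}$ and
\begin{equation}\label{eq:shift}
hA_jh^{-1}=e^{-(\om_j-\nu_j)}A_j .
\end{equation}
Fix $\rho>0$ on $\cH\otimes\cK$. Let $P_u$ be the spectral projection of $\ln h$ for the interval $[u,u+w)$, and define
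\[
\cM(\rho)=\frac1w\int_{\mathbb R}P_u\rho P_u\,du,\qquad X=h^{-1/2}\cM(\rho)h^{-1/2}.
\]
The map $\cM$ is a unital channel, so $X>0$. We will apply the inequality for $\cL_0$ to $X$.

To describe the error terms, let $Q_n$ be the spectral projection of $h$ for $(0,be^{-nv}]$. For the finitely many $n\ge0$ with $Q_n\ne0$, put
\[
\rho_n=Q_n\rho Q_n,\qquad Y_n=\frac{\Tr_\cH\rho_n}{q_n},\qquad \eta_n=\si Q_n\otimes Y_n,
\]
where $q_n$ is the trace of $\si Q_n$ on $\cH$. We regard $\rho_n$ and $\eta_n$ as positive definite operators on $Q_n\cH\otimes\cK$. They have equal traces. Note that $\rho_0=\rho$ and $\eta_0=\cE_*\rho$.

\head{Comparison of relative entropies.}
The errors are measured by the Jensen--Shannon divergence
\[
\JS(\xi,\eta)=\tfrac12D(\xi\|m)+\tfrac12D(\eta\|m)=S(m)-\tfrac12S(\xi)-\tfrac12S(\eta),\qquad m=\tfrac12(\xi+\eta).
\]

\begin{lemma}\label{lem:JS}
Let $\xi,\eta>0$.
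\begin{enumerate}
\item[(i)] If the channels $\Phi$ and $\Psi$ fix $\eta$, then $\JS(\Phi\xi,\Psi\xi)\le4\JS(\xi,\eta)$.
\item[(ii)] $\JS(\xi,\eta)\le\frac95D\big(\eta\,\|\,\frac12(\xi+\eta)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Virosztek \cite{Vir} proved that $\sqrt{\JS}$ is a metric on positive matrices. Part (i) follows from the triangle inequality through $\eta$ and data processing.

For (ii) let $d=(\xi-\eta)/2$, so that $-m\le d\le m$. As in \cite{GR}, Taylor's formula gives $D(m\pm d\|m)=\int_0^1(1-t)\|d\|^2_{m\pm td}\,dt$. Since $m+td\ge(1-t)m$ and $m-td\le(1+t)m$,
\[
D(\xi\|m)\le\|d\|_m^2,\qquad D(\eta\|m)\ge(2\ln2-1)\|d\|_m^2 .
\]
Finally, $\frac12\big(1+\frac1{2\ln2-1}\big)<\frac95$.
\end{proof}

\begin{prop}\label{prop:ent}
With $p=1-\frac v{2w}$,
\[
D(\rho\|\cE_*\rho)\le\frac bp\,D(X\|\cE_{0*}X)+8\JS(\rho_0,\eta_0)+4\sum_{n\ge0}\JS(\rho_n,\eta_n).
\]
\end{prop}

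\begin{proof}
Let $\Pi_n=Q_n-Q_{n+1}$. This is the spectral projection of $\ln h$ for an interval $I_n$ of length $v$. Put $\cR(\rho)=\sum_n\Pi_n\rho\,\Pi_n$.

The operator $U_n=\Pi_n-Q_{n+1}$ is a self-adjoint unitary on $Q_n\cH$ that commutes with $\eta_n$. Also $\frac12(\rho_n+U_n\rho_nU_n)=\Pi_n\rho\,\Pi_n+\rho_{n+1}$, where $\rho_{n+1}=0$ if $Q_{n+1}=0$. By Lemma \ref{lem:JS}(i),
\[
S(\Pi_n\rho\,\Pi_n)+S(\rho_{n+1})-S(\rho_n)=\JS(\rho_n,U_n\rho_nU_n)\le4\JS(\rho_n,\eta_n).
\]
The sum over $n$ telescopes. Since $\eta_0$ commutes with every $\Pi_n$, we obtain
\begin{equation}\label{eq:e1}
D(\rho\|\eta_0)-D(\cR\rho\|\eta_0)=S(\cR\rho)-S(\rho)\le4\sum_n\JS(\rho_n,\eta_n).
\end{equation}

Next we pass from $\cR$ to $\cM$. Define the channel
\[
\Phi(\rho)=\sum_n\frac1v\int_{I_n}\operatorname{sgn}(\ln h-u)\,\Pi_n\rho\,\Pi_n\operatorname{sgn}(\ln h-u)\,du .
\]
Consider the block of $\rho$ between two eigenvalues $x,y\in I_n$ of $\ln h$. The map $\Phi$ multiplies it by $1-2|x-y|/v$, and $\cM$ multiplies it by $1-|x-y|/w$. Hence $\cR\cM=p\cR+(1-p)\Phi$. All these channels fix $\eta_0$. The function
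\[
\chi(s)=S\big(s\cR\rho+(1-s)\Phi\rho\big)-sS(\cR\rho)-(1-s)S(\Phi\rho)
\]
is concave on $[0,1]$ and vanishes at $0$. Since $p\ge\frac12$, Lemma \ref{lem:JS}(i) gives $\chi(p)/p\le2\chi(\frac12)\le8\JS(\rho,\eta_0)$. Expanding the definitions,
\[
pD(\cR\rho\|\eta_0)+(1-p)D(\Phi\rho\|\eta_0)=D(\cR\cM\rho\|\eta_0)+\chi(p).
\]
We drop the second term on the left and use data processing for $\cR$ to get
\begin{equation}\label{eq:e2}
D(\cR\rho\|\eta_0)\le p^{-1}D(\cM\rho\|\eta_0)+8\JS(\rho,\eta_0).
\end{equation}

Finally, $\eta_0=\cE_*\cM\rho$, and $h^{1/2}(\cE_{0*}X)h^{1/2}=\si\otimes\Tr_\cH X$ is invariant for $\cL$. By \eqref{eq:var} and \eqref{eq:congr},
\[
D(\cM\rho\|\eta_0)\le D\big(h^{1/2}Xh^{1/2}\,\|\,h^{1/2}(\cE_{0*}X)h^{1/2}\big)\le b\,D(X\|\cE_{0*}X).
\]
Together with \eqref{eq:e1} and \eqref{eq:e2}, this proves the claim.
\end{proof}

\head{Comparison of entropy productions.}
Here the width $w$ takes the place of the largest Bohr frequency.

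\begin{prop}\label{prop:EP}
$\EP_{\cL_0}(X)\le a^{-1}e^{w/2}\EP_\cL(\rho)$.
\end{prop}

\begin{proof}
We compare the sums \eqref{eq:EP} term by term and drop the index $j$. Put $\delta=\om-\nu$ and $C=e^{-\om/2}A\rho-e^{\om/2}\rho A$. By \eqref{eq:shift},
\[
Ah^{-1/2}P_u=e^{-\delta/2}h^{-1/2}P_{u-\delta}A .
\]
Use this in $AX$, and also in $XA$ after shifting the integration variable by $\delta$. The result is
\[
e^{-\nu/2}AX-e^{\nu/2}XA=\frac1w\int_{\mathbb R}h^{-1/2}P_{u-\delta}\,C\,P_uh^{-1/2}\,du=\frac1w\int_\Omega K_uCL_u\,du,
\]
where
\[
K_u=e^{-\delta/4}h^{-1/2}P_{u-\delta},\qquad L_u=e^{\delta/4}h^{-1/2}P_u,\qquad \Omega=\{u:P_u\ne0,\ P_{u-\delta}\ne0\}.
\]
These operators are self-adjoint and piecewise constant in $u$, so the integrals are finite sums. By the definition of $X$,
\[
\frac1w\int_\Omega K_u(e^{\om/2}\rho)K_u\,du\le e^{\nu/2}X,\qquad
\frac1w\int_\Omega L_u(e^{-\om/2}\rho)L_u\,du\le e^{-\nu/2}X .
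\]

Let $u\in\Omega$. Since $P_{u-\delta}\ne0$, we have $u-\delta+w>\ln a$. On the range of $P_u$ we thus have both $\ln h\ge\ln a+\delta-w$ and $\ln h\ge\ln a$. Averaging the two bounds gives $L_u^2\le a^{-1}e^{w/2}P_u$. In the same way, $P_u\ne0$ gives $\ln h\ge\ln a-\delta-w$ on the range of $P_{u-\delta}$, and so $K_u^2\le a^{-1}e^{w/2}P_{u-\delta}$. As $\frac1w\int_{\mathbb R}P_u\,du=1$, Lemma \ref{lem:mono} applies with $M=a^{-1}e^{w/2}$ and yields
\[
\|e^{-\nu/2}AX-e^{\nu/2}XA\|^2_{e^{\nu/2}X,\,e^{-\nu/2}X}\le a^{-1}e^{w/2}\,\|C\|^2_{e^{\om/2}\rho,\,e^{-\om/2}\rho}.\qedhere
\]
\end{proof}

\head{Control of the error terms.}
Gao and Guo \cite[Lemmas 3.1 and 3.2]{GG} showed that a GNS gap controls $D(\cE_*\rho\|\frac12(\rho+\cE_*\rho))$ with no dimensional factor. Gao and Wang \cite{GW} used this to remove the defect from an entropy inequality. For $n=0$, the next proposition is essentially their estimate in continuous time. We need it for the compressions $\rho_n$, although the semigroup does not preserve the ranges of the $Q_n$, and with a constant that is summable in $n$.

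\begin{prop}\label{prop:err}
For every $n\ge0$ with $Q_n\ne0$,
\[
\JS(\rho_n,\eta_n)\le\frac95\,\frac{\kappa\,e^{-nv/2}}{\lambda(\cL_0)}\,\EP_\cL(\rho).
\]
\end{prop}

\begin{proof}
Write $Q,Y,q$ for $Q_n,Y_n,q_n$, and put
\[
\mu=\lambda(\cL_0)e^{nv/2}/\kappa,\qquad m=\tfrac12(\rho+\si\otimes Y).
\]
The operators inside the norms in \eqref{eq:EP} vanish at $\si\otimes Y$, and $m\ge\rho/2$. Hence $\EP_\cL(m)\le\frac12\EP_\cL(\rho)$. Also $QmQ=\frac12(\rho_n+\eta_n)$. By Lemma \ref{lem:JS}(ii), it suffices to prove
\begin{equation}\label{eq:goal}
D(\eta_n\|QmQ)\le2\mu^{-1}\EP_\cL(m).
\end{equation}

Choose an eigenbasis $\{|k\rangle\}$ of $\si$ that also diagonalizes $Q$. Let $\pi_k=\si_k/q$ if $Q|k\rangle=|k\rangle$, and $\pi_k=0$ otherwise. For an operator $x$ on $\cH\otimes\cK$, with blocks $x_{kl}\in\cB(\cK)$, define
\[
\sE(x)=\sum_k\pi_kx_{kk},\qquad \Var(x)=\sE(x^*x)-\sE(x)^*\sE(x)\ge0 .
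\]

\emph{Step 1: a localized Poincar\'e inequality.}
For $x\in\cB(\cH)$ put $y=\si^{-1/4}x\si^{1/4}$, $z=\Tr\si_0y$ and $\zeta=\si_0^{1/4}(y-z)\si_0^{1/4}$. Using $h\ge a$ and then \eqref{eq:ibp} for $\cL_0$,
\begin{align*}
\sum_j\|[W_j,x]\si^{1/2}\|_2^2&=\sum_j\|\si^{1/4}[A_j,y]\si^{1/4}\|_2^2\ \ge\ a\,\lambda(\cL_0)\|\zeta\|_2^2\\
&\ge\mu\,\|h^{1/4}\zeta h^{1/4}Q\|_2^2=\mu\,\|(x-z)\si^{1/2}Q\|_2^2 .
\end{align*}
The second inequality holds because $\|h^{1/4}\|^2\|h^{1/4}Q\|^2\le be^{-nv/2}$. Among scalars $z$, the last squared norm is smallest at $z=\sE(x)$, where it equals $q\Var(x)$. Now let $x$ act on $\cH\otimes\cK$ and let $Z\ge0$ act on $\cK$. Apply the inequality to each $\cB(\cH)$-valued entry of $x(1\otimes Z^{1/2})$ and sum. This gives
\begin{equation}\label{eq:poinc}
\sum_j\|[W_j,x](\si\otimes Z)^{1/2}\|_2^2\ge\mu q\Tr Z\Var(x).
\end{equation}

\emph{Step 2: a lower bound on the entropy production.}
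Let $g_t$ be as in Lemma \ref{lem:res}, and put $V(t)=\Var(g_t)$. Since $m\ge\frac12\si\otimes Y$, that lemma and \eqref{eq:poinc} give
\[
\EP_\cL(m)\ge\mu q\int_0^\infty\big(t\Tr Y\Var(g_t^*)+2t^2\Tr V(t)\big)dt .
\]
We claim that $g_t^*$ can be replaced by $g_t$ here. With $R(r)=(m+r)^{-1}$ we have $(g_t)_{kl}=\si_lR(t\si_l)_{kl}$. In particular $\sE(g_t)$ is self-adjoint. Writing $f_{kl}(r)=R(r)_{kl}R(r)_{lk}$, we get
\[
\Var(g_t^*)-\Var(g_t)=\sum_k\pi_k\sum_{l\ne k}\big(\si_l^2f_{kl}(t\si_l)-\si_k^2f_{kl}(t\si_k)\big).
\]
For $l\ne k$ the function $f_{kl}$ is bounded and is $O(r^{-4})$ at infinity. Against $t\,dt$, both terms in the last bracket integrate to $\int_0^\infty rf_{kl}(r)\,dr$. This proves the claim, and so
\begin{equation}\label{eq:low}
\EP_\cL(m)\ge\mu q\int_0^\infty t\,\Tr\big[(Y+t)V(t)\big]dt .
\end{equation}

\emph{Step 3: an upper bound on the entropy.}
Define
\[
G(t)=\sE(g_t)=\sum_k\pi_k\big((m/\si_k+t)^{-1}\big)_{kk},\qquad F(t)=G(t)^{-1}-t .
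\]
We have $\sum_k\pi_km_{kk}/\si_k=Y$. The operator Jensen inequality therefore gives $G(t)\ge(Y+t)^{-1}$, and the resolvent expansion gives $G(t)=t^{-1}-t^{-2}Y+O(t^{-3})$. From $m\ge\frac12\si\otimes Y$ we get $G(t)\le(Y/2+t)^{-1}$. Finally, $-G'(t)=\sE(g_t^*g_t)=V(t)+G(t)^2$. In terms of $F$, these facts read
\begin{equation}\label{eq:F}
\tfrac12Y\le F(t)\le Y,\qquad \lim_{t\to\infty}F(t)=Y,\qquad F'=(F+t)V(F+t)\ge0 .
\end{equation}
Operator concavity of the logarithm gives $Q(\ln m)Q\le\ln(QmQ)$ on the range of $Q$. Since $\eta_n$ and $QmQ$ have equal traces,
\begin{align*}
q^{-1}D(\eta_n\|QmQ)&\le\Tr Y\Big(\ln Y-\sum_k\pi_k\big(\ln(m/\si_k)\big)_{kk}\Big)\\
&=\int_0^\infty\Tr Y\big[(F(r)+r)^{-1}-(Y+r)^{-1}\big]dr\\
&=\int_0^\infty\!\!\int_r^\infty\Tr\big[Y(F(t)+r)^{-1}F'(t)(F(t)+r)^{-1}\big]dt\,dr .
\end{align*}
The integrand is nonnegative. Bound $Y$ by $2F(t)$, exchange the integrals, and use $\int_0^tF(t)(F(t)+r)^{-2}dr=t(F(t)+t)^{-1}$. With \eqref{eq:F} this yields
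\begin{align*}
q^{-1}D(\eta_n\|QmQ)&\le2\int_0^\infty t\,\Tr\big[F'(t)(F(t)+t)^{-1}\big]dt\\
&=2\int_0^\infty t\,\Tr\big[(F(t)+t)V(t)\big]dt\le2\int_0^\infty t\,\Tr\big[(Y+t)V(t)\big]dt .
\end{align*}
Comparing with \eqref{eq:low} proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:A}]
By Proposition \ref{prop:EP},
\[
b\,D(X\|\cE_{0*}X)\le\frac b{\al(\cL_0)}\EP_{\cL_0}(X)\le\frac{\kappa\,e^{w/2}}{\al(\cL_0)}\EP_\cL(\rho).
\]
Insert this and Proposition \ref{prop:err} into Proposition \ref{prop:ent}, and sum the geometric series. This proves \eqref{eq:main}. For $v=w=\ln16$ the bracket in \eqref{eq:main} equals $8/\al(\cL_0)+24/\lambda(\cL_0)$, which is at most $56/\al(\cL_0)$ by \eqref{eq:gap}. The case $\si_0=1/\dim\cH$ and Remark \ref{rem:opt} give Theorem \ref{thm:A}.
\end{proof}

\section{A Holley--Stroock argument for noncommuting states}\label{sec:B}

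We now drop the assumption that the two generators share the operators $A_j$, and we no longer require primitivity.

\begin{theorem}\label{thm:nc}
Let $\cL_0$ be GNS-symmetric with respect to a full-rank state $\si_0$, and let $\cL$ be a Lindbladian with a full-rank invariant state $\si$. Assume that $\cL^\sharp-c\cL_0$ is a Lindbladian for some $c>0$, and that $\ker\cL_0\subset\ker\cL^\sharp$. Then
\[
c\,\al(\cL_0)\le\kappa\,\al(\cL).
\]
\end{theorem}

The condition on kernels is automatic when $\cL_0$ is primitive, so Theorem \ref{thm:B} follows.

\begin{rem}
If both generators have the form \eqref{eq:gns} with the same $A_j$, the hypotheses hold with $c=\min_je^{-|\om_j-\nu_j|/2}$. This recovers \cite[Theorem 4.1]{JLR}.

Equality holds for $\cL=c\cL_0$ and $\si=\si_0$, and the power of $\kappa$ cannot be lowered. To see the latter, modify Remark \ref{rem:opt} by multiplying $E_{12},E_{21},E_{34},E_{43}$ by $\kappa^{1/4}$ in the definition of $\cL$ only. Then $c=1$ is admissible, and still $\al(\cL)\le8/(\kappa+1)$.
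\end{rem}

Write $\cL_0$ in the form \eqref{eq:gns}, with operators $A_j$ and frequencies $\nu_j$. Put $T=\si^{1/2}\si_0^{-1/2}$. Then $T\si_0T^*=\si$ and $T^*T=h$, so $\|T\|^2=b$ and $\|T^{-1}\|^2=1/a$. Given $\rho>0$, define $X>0$ by $\rho=TXT^*$.

\head{Comparison of relative entropies.}
This half follows \cite{JLR}.

\begin{prop}\label{prop:ent2}
$D(\rho\|\cE_*\rho)\le b\,D(X\|\cE_{0*}X)$.
\end{prop}

\begin{proof}
Write $\cE_{0*}X=\si_0^{1/2}y\,\si_0^{1/2}$. The symmetry of $\cL_0$ gives $\cL_0(y)=0$, and hence $\cL^\sharp(y)=0$. So $T(\cE_{0*}X)T^*=\si^{1/2}y\,\si^{1/2}$ is annihilated by $\cL_*$. Now apply \eqref{eq:var} and \eqref{eq:congr}.
\end{proof}

\head{Comparison of entropy productions.}
Formula \eqref{eq:EP} is not available for $\cL$, and we replace it by an inequality. Let $dD_{\rho,\eta}$ be the differential of $D$, in both arguments, at a pair $\rho,\eta>0$. For an operator $W$ define
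\[
I_W(\rho,\eta)=-dD_{\rho,\eta}\big(\cD_W(\rho),\cD_W(\eta)\big).
\]
Since $\cL_*(\si)=0$, we have $\EP_\cL(\rho)=dD_{\rho,\si}(\cL_*\rho,\cL_*\si)$. The commutator in \eqref{eq:pre} contributes nothing, by unitary invariance of $D$. So for any representation \eqref{eq:lind} of $\cL$,
\begin{equation}\label{eq:split}
\EP_\cL(\rho)=2\sum_jI_{W_j}(\rho,\si).
\end{equation}
We estimate each term with the two-outcome weak measurement familiar from homodyne detection \cite{WM}.

\begin{lemma}\label{lem:weak}
For all $W$ and $\rho,\eta>0$ we have $I_W(\rho,\eta)\ge0$. If $W\eta=\eta W^*$, then
\[
I_W(\rho,\eta)\ge\tfrac12\|W\rho-\rho W^*\|_\rho^2 .
\]
\end{lemma}

\begin{proof}
The operators $K_\pm=(1\pm i\eps W)(1+\eps^2W^*W)^{-1/2}$ satisfy $\frac12\sum_\pm K_\pm^*K_\pm=1$. Data processing for the channel that records the outcome gives
\[
D(\rho\|\eta)\ge\tfrac12\sum_\pm D(K_\pm\rho K_\pm^*\|K_\pm\eta K_\pm^*).
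\]
We have $K_\pm\rho K_\pm^*=\rho\pm\eps\dot\rho+\eps^2\cD_W(\rho)+O(\eps^3)$ with $\dot\rho=i(W\rho-\rho W^*)$, and likewise for $\eta$. The terms of order $\eps$ cancel in the sum. The terms of order $\eps^2$ show that $I_W(\rho,\eta)$ is at least half the Hessian of $D$ at $(\rho,\eta)$ in the direction $(\dot\rho,\dot\eta)$. This Hessian is nonnegative by joint convexity, and it equals $\|\dot\rho\|_\rho^2$ when $\dot\eta=0$.
\end{proof}

\begin{prop}\label{prop:EP2}
$c\,a\EP_{\cL_0}(X)\le\EP_\cL(\rho)$.
\end{prop}

\begin{proof}
Let $B_j=TA_jT^{-1}$. By hypothesis, $\cL^\sharp$ has a representation whose jumps include the operators $\sqrt c\,e^{-\nu_j/4}A_j$. Hence $\cL$ has one whose jumps include
\[
\sqrt c\,e^{-\nu_j/4}\si^{1/2}A_j^*\si^{-1/2}=\sqrt c\,e^{-\nu_{j'}/4}B_{j'} .
\]
By Lemma \ref{lem:weak} we may discard the other jumps in \eqref{eq:split}, which leaves
\begin{equation}\label{eq:disc}
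\EP_\cL(\rho)\ge c\sum_j\Big(e^{-\nu_j/2}I_{B_j}(\rho,\si)+e^{\nu_j/2}I_{B_{j'}}(\rho,\si)\Big).
\end{equation}

Fix $j$ and put $C_j=e^{-\nu_j/2}A_jX-e^{\nu_j/2}XA_j$. On $\mathbb C^2\otimes\cH\otimes\cK$ consider
\[
W=\begin{pmatrix}0&B_j\\B_{j'}&0\end{pmatrix},\quad
\hat\rho=\begin{pmatrix}e^{\nu_j/2}\rho&0\\0&e^{-\nu_j/2}\rho\end{pmatrix},\quad
\hat\si=\begin{pmatrix}e^{\nu_j/2}\si&0\\0&e^{-\nu_j/2}\si\end{pmatrix}.
\]
Since $B_j\rho=TA_jXT^*$ and $\rho B_{j'}^*=TXA_jT^*$,
\[
W\hat\rho-\hat\rho W^*=\begin{pmatrix}0&TC_jT^*\\-TC_j^*T^*&0\end{pmatrix}.
\]
The operator $C_j$ vanishes when $X=\si_0$, so the same computation gives $W\hat\si=\hat\si W^*$.

The operator $\cD_W(\hat\rho)$ is block diagonal, and its two blocks add up to $e^{-\nu_j/2}\cD_{B_j}(\rho)+e^{\nu_j/2}\cD_{B_{j'}}(\rho)$. The same holds with $\si$ in place of $\rho$. By homogeneity, the differential of $D$ on each block is $dD_{\rho,\si}$. Thus the $j$th summand in \eqref{eq:disc} equals $I_W(\hat\rho,\hat\si)$. Lemma \ref{lem:weak}, followed by Lemma \ref{lem:mono} with $K=L=T^{-1}$, gives
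\[
I_W(\hat\rho,\hat\si)\ge\|TC_jT^*\|^2_{e^{\nu_j/2}\rho,\,e^{-\nu_j/2}\rho}\ge a\,\|C_j\|^2_{e^{\nu_j/2}X,\,e^{-\nu_j/2}X}.
\]
Sum over $j$ and use \eqref{eq:EP} for $\cL_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nc}]
By Propositions \ref{prop:ent2} and \ref{prop:EP2},
\[
c\,\al(\cL_0)D(\rho\|\cE_*\rho)\le c\,b\,\al(\cL_0)D(X\|\cE_{0*}X)\le c\,b\EP_{\cL_0}(X)\le\kappa\EP_\cL(\rho).\qedhere
\]
\end{proof}

\section{Convergence to Gibbs states}\label{sec:gibbs}

\head{Davies generators.}
Let $H=\sum_EE\,\Pi_E$ be a Hamiltonian, let $\Delta$ be the difference between its largest and smallest eigenvalues, and let $\si\propto e^{-\beta H}$ with $\beta\ge0$. Take self-adjoint couplings $O_i$ with trivial commutant, and put $\cL_O=\sum_i[O_i,[O_i,\cdot\,]]$. The Davies generator $\cL_\beta$ with rates $e^{-\beta\epsilon/2}$ is \eqref{eq:gns} for the operators $O_i(\epsilon)=\sum_E\Pi_{E+\epsilon}O_i\Pi_E$, whose frequencies are $\beta\epsilon$.

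\begin{cor}
We have $\al(\cL_\beta)\ge\frac1{56}e^{-\beta\Delta}\al(\cL_O)$. If the $O_i$ are all the single-site Pauli matrices on $n$ qubits, then $\al_{\rm CLSI}(\cL_\beta)\ge\frac17e^{-\beta\Delta}$ for every $n$ and every $H$.
\end{cor}

\begin{proof}
The heat generator $\cL_0$ of $\cL_\beta$ is primitive. It is the long-time average of the generators obtained from $\cL_O$ by replacing $O_i$ with $e^{itH}O_ie^{-itH}$. These all have the same constant $\al$ and the same conditional expectation as $\cL_O$. Entropy production is linear in the generator, so $\al(\cL_0)\ge\al(\cL_O)$. Apply Theorem \ref{thm:A} with $\kappa=e^{\beta\Delta}$.

For the Pauli matrices, $\cL_O=8\sum_k(\mathrm{id}-\cE_k)$, where $\cE_k$ depolarizes the $k$th qubit. Hence $\al_{\rm CLSI}(\cL_O)\ge8$ by tensorization \cite{GJL}.
\end{proof}

If some $O_i$ connects the two extreme energies, Theorem \ref{thm:JLR} gives only the factor $e^{-3\beta\Delta/2}$.

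\head{A noncommuting impurity.}
Let $\cL_0$ be primitive and GNS-symmetric with respect to $\si_0\propto e^{-\beta H_0}$, with jumps $W_j=e^{-\nu_j/4}A_j$. Let $V$ be self-adjoint and $\si\propto e^{-\beta(H_0+V)}$. We build a generator for $\si$ in the standard KMS-symmetric form \cite{FU}. Its jumps are the $W_j$ together with $\widetilde W_j=\si^{1/2}W_j^*\si^{-1/2}$. In \eqref{eq:lind} we take $N=\si^{1/2}Z$, where $Z=Z^*$ is the unique solution of
\[
\si^{1/2}Z+Z\si^{1/2}=2\sum_j\big(W_j^*W_j+\widetilde W_j^*\widetilde W_j\big).
\]
The resulting $\cL$ satisfies $\cL(1)=0$. The involution $W\mapsto\si^{1/2}W^*\si^{-1/2}$ fixes $N$ and permutes the jumps, so $\cL$ is KMS-symmetric and preserves $\si$. For $V=0$ it equals $2\cL_0$.

\begin{cor}
With $\theta=\int_0^{\beta/2}\|e^{-sH_0}Ve^{sH_0}\|\,ds$, this generator satisfies
\[
\al(\cL)\ge e^{-4\theta}\al(\cL_0),\qquad \|\widetilde W_j\|\le e^{2\theta}\|W_{j'}\| .
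\]
\end{cor}

\begin{proof}
Theorem \ref{thm:nc} applies with $c=1$. The operator $T_s=e^{-s(H_0+V)}e^{sH_0}$ solves $T_s'=-T_s\,e^{-sH_0}Ve^{sH_0}$, so Gronwall's lemma gives $\|T_{\beta/2}^{\pm1}\|\le e^\theta$. Since $T$ is a scalar multiple of $T_{\beta/2}$, we get $\kappa=\|T\|^2\|T^{-1}\|^2\le e^{4\theta}$. The second bound follows from $\widetilde W_j=TW_{j'}T^{-1}$.
\end{proof}

Suppose that $H_0$ is a sum of commuting local terms, and let $H_V$ be the sum of those that meet the support of $V$. Then $e^{-sH_0}Ve^{sH_0}=e^{-sH_V}Ve^{sH_V}$, so $\theta\le\frac\beta2e^{\beta\|H_V\|}\|V\|$. If $\|V\|$ and $\|H_V\|$ are bounded independently of the system size, a size-independent CLSI for $\cL_0$ therefore gives one for $\cL$. This holds at every fixed temperature and in every lattice dimension for which $\cL_0$ has such an inequality, whether or not $V$ commutes with $H_0$.

\end{document}
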